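\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\PK}{\mathcal{P}_K}
\newcommand{\DK}{\mathcal{D}^K}

\title{A Direct Proof of the Push-Forward Theorem for Bayesian
Inference via Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Mesa, Ma and Coleman sample from a log-concave target by fitting
a polynomial transport map with a convex program. Their main theorem
says that the relative entropy error vanishes as the sample size, and
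then the basis, grow. We give a direct proof. Its key step makes an
approximating polynomial map monotone by adding one explicit term,
built from a Taylor polynomial of $\cosh$. No regularity theory or
chaos expansion is needed, and no theorem of optimal transport is
quoted. The statement as printed is false, even for a Gaussian prior
and one Poisson count. We prove its limit formulas under three
conditions that all of the original inference models satisfy, show
that none of the three can be deleted, and correct its uniqueness
claim.
\end{abstract}

\section{Introduction}

A prior density $p(x)$ and a likelihood $p(y|x)$ determine the
posterior
\[
p(x|y)=\frac{p(x)p(y|x)}{\beta_y},\qquad
\beta_y=\int p(x)p(y|x)\,dx .
\]
Neither $\beta_y$ nor posterior expectations are easy to compute. Both
become accessible once we have a map $S$ that turns draws from the
prior $P$ into draws from the posterior $Q$.

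Kim et al.\ \cite{kim} find such a map by minimizing a relative
entropy $D(P\|\tilde P_S)$, which is convex in $S$ when $Q$ is
log-concave. They restrict $S$ to the span of $K$ polynomials and
replace $P$ by $n$ samples. Their main theorem
\cite[Theorem II.7]{kim}, which builds on their Theorems II.4--II.6,
asserts that the fitted map satisfies
\begin{equation}\label{eq:main}
\lim_{K\to\infty}\lim_{n\to\infty}D(P\|\tilde P_{S_{K,n}})=0
\quad\text{almost surely.}
\end{equation}

\subsection{Related work}

Bayesian inference by transport maps is due to El Moselhy and Marzouk
\cite{moselhy}. Mesa et al.\ \cite{mesa} restate the convexity theorem
of \cite{kim} and give a distributed solver. Baptista et al.\
\cite{baptista} obtain approximation rates from the regularity of an
exact map. Huang et al.\ \cite{huang} approximate by neural convex
potentials, with convergence in distribution. Dumont et al.\
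\cite{dumont} study the gradient flow of the same objective over all
gradients of convex functions. We know of no argument for
\eqref{eq:main} other than that of \cite{kim}.

The work closest to our key step is that of Maizlish and Prymak
\cite{mp}. Following Shvedov, they make a polynomial convex by adding
a multiple of $|x|^{2m}$. They control this term with
restricted-range inequalities for the weights $e^{-|x|^\alpha}$,
$\alpha>1$, and leave $\alpha=1$ open. We borrow the idea of a radial
correction. Our choice of correction needs no such inequalities and
works for exponential weights, which log-concave priors require.

\subsection{Optimal transport framework}

The argument in \cite{kim} takes Brenier's optimal map \cite{brenier}
to be a diffeomorphism, expands it in orthogonal polynomials, and
projects the partial sums onto monotone maps. It then invokes a
consistency theorem for maximum likelihood. This route has three gaps.
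Smoothness of the optimal map requires Monge--Amp\`ere regularity
theory and hypotheses on $P$. Completeness of the polynomials depends
on the tails of $P$, whereas \cite{kim} uses those of $Q$. Finally,
$L^2$ convergence of maps does not control their Jacobians, which
appear in the objective.

\subsection{Our contribution}

We avoid these difficulties with two observations. First,
conditioning $Q$ on a large compact set costs little relative entropy,
so it suffices to approximate a \emph{bounded} map. Second, we need
only a \emph{lower} bound on the Jacobian of the approximant. One
explicit correction supplies that bound (Lemma~\ref{lem:poly}), and
Fatou's lemma then takes the place of regularity theory. Apart from
basic analysis and probability, we quote only Alexandrov's theorem and
the change of variables formula.

The printed statements cannot be proved verbatim, and we make three
corrections.
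\begin{itemize}
\item The limit \eqref{eq:main} needs conditions on the domains and
the tails (Assumption~\ref{as:2}).
\item The finite-dimensional solutions are unique up to an additive
constant, and unique if $Q$ is strictly log-concave.
\item The infinite-dimensional solution is the gradient of a convex
function, but need not be a diffeomorphism.
\end{itemize}
Section~\ref{sec:push} contains the proof. Section~\ref{sec:bayes}
specializes it to posteriors. Section~\ref{sec:counter} justifies each
correction by counterexamples, and Section~\ref{sec:disc} concludes.

\section{General push-forward theorem}\label{sec:push}

\subsection{Problem setup}

Let $X\sim P$ have density $p$ and take values in an open convex set
$\sX\subset\R^d$. Let $Q$ have density $q=e^{-V}$, where
$V:\R^d\to(-\infty,\infty]$ is convex and lower semicontinuous. Let
$\sZ$ be the interior of $\{V<\infty\}$. Then $V$ is continuous on
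$\sZ$, and integrability of $q$ gives
\begin{equation}\label{eq:tail}
V(z)\ge b_1|z|-b_0\quad\text{for some }b_0,b_1>0 .
\end{equation}
We write $S\#P$ for the law of $S(X)$. The relations $\succ0$ and
$\succeq0$ include symmetry, without which $\log\det$ is not concave.

Let $\cG$ be the set of gradients of convex functions on $\sX$. It
contains the class $\mathcal D_+$ of \cite{kim}, the diffeomorphisms
with Jacobian $J_S\succ0$. We use two classical facts.
\begin{itemize}
\item \emph{Alexandrov's theorem} \cite[Theorem 14.25]{villani}. If
$S=\nabla h\in\cG$, then for almost every $x$ there is a matrix
$J_S(x)\succeq0$ such that all subgradients of $h$ at $x+\zeta$ equal
$S(x)+J_S(x)\zeta+o(|\zeta|)$.
\item \emph{Change of variables} \cite[263D]{fremlin}. Let $U$ be
measurable, and let $S:U\to\R^d$ be differentiable relative to $U$ at
each of its points. Then $\operatorname{vol}S(U)\le\int_U|\det J_S|$.
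If $S$ is injective, then $\int_{S(U)}f=\int_Uf(S)|\det J_S|$ for all
measurable $f\ge0$.
\end{itemize}
Define
\[
\ell(S,x)=V(S(x))-\log\det J_S(x),
\]
with $\ell=\infty$ unless $J_S(x)\succ0$. This is a convex, lower
semicontinuous function of the pair $(S(x),J_S(x))$. The measure
$\tilde P_S$ has density $e^{-\ell(S,\cdot)}$, and the objective is
\[
F(S)=D(P\|\tilde P_S)=\E[\log p(X)+\ell(S,X)].
\]
The following identity goes back to McCann \cite{mccann97}.

\begin{lemma}\label{lem:kl}
For $S\in\cG$ we have $F(S)=D(S\#P\|Q)$. Thus $F(S)\ge0$, with
equality exactly when $S\#P=Q$.
\end{lemma}

\begin{proof}
If $S=\nabla h$ agrees at two points, then $h$ is affine between them.
Hence $S$ is injective on $U=\{J_S\succ0\}$. If $P(U)=1$, then $S\#P$
has density $p(x)/\det J_S(x)$ at $S(x)$, which gives the identity.
Otherwise $\{\det J_S=0\}$ has positive probability and a null image,
so both sides are infinite.
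\end{proof}

\subsection{The Convex Problem in Infinite Dimensions}

The first problem is
\[
\boxed{\ \mathbf B\qquad\min_{S\in\cG}F(S).\ }
\]
We begin with Brenier's theorem for a compact target, proved by
Gangbo's argument \cite{gangbo}. This lemma is the only part of the
subsection needed for \eqref{eq:main}.

\begin{lemma}\label{lem:transport}
Let $\mu$ be a law on $\R^d$ with a density and a finite mean, and let
$\nu$ be a law on a compact convex set $A$. There is a convex
$h:\R^d\to\R$, with all subgradients in $A$, such that
$\nabla h\#\mu=\nu$.
\end{lemma}

\begin{proof}
The convex functions with $h(0)=0$ and
$h(x)-h(x')\le\max_{z\in A}z\cdot(x-x')$ have their subgradients in
$A$. They form a compact set under locally uniform convergence, and
their conjugates $h^*(z)=\sup_x\{x\cdot z-h(x)\}$ are nonnegative. By
Fatou's lemma, some $h$ in this set minimizes
$\int h\,d\mu+\int h^*d\nu$. This functional is finite at the support
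function of $A$, and it is unchanged by adding a constant to $h$.

For continuous $\varphi$ on $A$, put
$h_t(x)=\max_{z\in A}\{x\cdot z-h^*(z)-t\varphi(z)\}$. Then $h_0=h$
and $h_t^*\le h^*+t\varphi$ on $A$, so minimality gives
\[
\int(h_t-h)\,d\mu+t\int\varphi\,d\nu\ge0 .
\]
Where $h$ is differentiable, $\nabla h(x)$ is the only maximizer at
$t=0$. Maximizers for $h_t(x)$ therefore converge to it, and
$(h_t-h)/t\to-\varphi(\nabla h)$, boundedly. Letting $t\to0$ from both
sides gives $\int\varphi(\nabla h)\,d\mu=\int\varphi\,d\nu$.
\end{proof}

For the next theorem only, shrink $\sX$ to the interior of the convex
hull of the support of $P$. This changes neither $F(S)$ nor $S\#P$.

\begin{theorem}\label{thm:B}
Problem $\mathbf B$ is convex. It has a solution, unique up to
$P$-null sets, and this solution pushes $P$ to $Q$.
\end{theorem}

\begin{proof}
Convexity is inherited from $\ell$. For existence we pass to a limit,
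in the spirit of \cite{mccann95}. Apply Lemma~\ref{lem:transport} to
$P$ and $Q$ conditioned on the closed ball of radius $k$. This gives
$h_k$ with $\nabla h_k\#P\to Q$ in total variation.

The subgradients of the $h_k$ are locally bounded on $\sX$, uniformly
in $k$. Otherwise, along a subsequence, there are
$z_k\in\partial h_k(x_k)$ with $x_k\to x\in\sX$, $|z_k|\to\infty$ and
$z_k/|z_k|\to\omega$. Then
$\nabla h_k(x')\cdot(x'-x_k)\ge z_k\cdot(x'-x_k)\to\infty$ for almost
every $x'$ with $(x'-x)\cdot\omega>0$. This half-space has positive
$P$-measure, which contradicts tightness. So, after adding constants,
a subsequence of the $h_k$ converges locally uniformly to a convex
$h$. The gradients converge almost everywhere, and hence
$\nabla h\#P=Q$ and $F(\nabla h)=0$.

If $S$ and $S'$ are solutions, so is $(S+S')/2$. All three push $P$ to
$Q$, so they have the same $L^2(P)$ norm, which is finite by
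\eqref{eq:tail}. The parallelogram law gives $S=S'$.
\end{proof}

In particular, whenever a map in $\mathcal D_+$ pushes $P$ to $Q$, it
is this solution.

\subsection{The Convex Problem in a Truncated Basis}

From now on we make two assumptions. The first is that of \cite{kim}.

\begin{assumption}\label{as:1}
$\E|\log p(X)|<\infty$.
\end{assumption}

\begin{assumption}\label{as:2}
\leavevmode
\begin{itemize}
\item[(a)] Either $\sX$ is bounded, or $\sZ$ is a cone containing
$\sX$ (for instance, $\sZ=\R^d$).
\item[(b)] $\E e^{c_0|X|}<\infty$ for some $c_0>0$.
\item[(c)] $q\ge|u|e^{-v}$ on $\sZ$ for some polynomials
$u\not\equiv0$ and $v$.
\end{itemize}
\end{assumption}

Fix a basis $\phi_1,\phi_2,\dots$ of the polynomials on $\R^d$,
orthogonal or not. Let $\PK$ be the space of maps
$\sum_{j\le K}w_j\phi_j$ with $w_j\in\R^d$, normed by $L^2(P)$. The
feasible set is the closed convex set
\[
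\DK=\{S\in\PK:\ J_S(x)\succeq0\text{ and }S(x)\in\overline{\sZ}
\text{ for all }x\in\sX\}\subset\cG ,
\]
and the truncated problem is
\[
\boxed{\ \mathbf{C(K)}\qquad\min_{S\in\DK}F(S).\ }
\]
Write $m_K$ for its value. The inverse function theorem shows that,
for $S\in\DK$ and $x\in\sX$,
\begin{equation}\label{eq:open}
\det J_S(x)\ne0\quad\Longrightarrow\quad S(x)\in\sZ .
\end{equation}

The next lemma is the key step.

\begin{lemma}\label{lem:poly}
Let $h\in C^\infty(\R^d)$ have bounded first and second derivatives.
Let $a\in\R^d$ and $c,\varepsilon>0$. There is a polynomial map $S$
with symmetric Jacobian such that, for all $x\in\R^d$,
\begin{align}
J_S(x)&\succeq\nabla^2h(x)+\varepsilon I,\label{eq:jac}\\
S(x)&=\nabla h(x)+\theta(x)\,\bigl(x+a+w(x)\bigr),\label{eq:val}
\end{align}
where $0<\theta(x)\le2\varepsilon\cosh(c|x+a|)$ and $|w(x)|\le1/2$.
\end{lemma}

\begin{proof}
By translation assume $a=0$. We first approximate $h$ without
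constraints, by the classical duality argument for Bernstein's
weighted approximation problem (surveyed in \cite{lubinsky}). Work in
the Banach space of complex $C^2$ functions with norm
$\sup_xe^{-c|x|}(|f|+|\nabla f|+\|\nabla^2f\|)$. Let $\Lambda$ be a
bounded functional that vanishes on polynomials. Since
$|x|^k/k!\le c^{-k}e^{c|x|}$, the power series in $t$ of
$e^{i(s+t)\xi\cdot x}$ converges in norm for $|t\xi|<c$. So
$s\mapsto\Lambda(e^{is\xi\cdot x})$ is analytic on $\R$. It vanishes
near $0$, and hence everywhere. By Fourier inversion, $\Lambda$
vanishes on $C_c^\infty$. As $h$ is the limit of its smooth cutoffs,
$\Lambda(h)=0$. The Hahn--Banach theorem now gives a polynomial $g$,
which we may take real, with
\[
\Delta(x):=|\nabla g-\nabla h|+\|\nabla^2g-\nabla^2h\|
<\varepsilon\cosh(c|x|)\quad\text{for all }x .
\]

The polynomials $\kappa_m(x)=\sum_{j=0}^m(c|x|)^{2j}/(2j)!$ increase
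to $\cosh(c|x|)$, uniformly on balls. Because $\Delta$ grows at most
polynomially, some $\varepsilon\kappa_m$ exceeds it outside a ball.
Increasing $m$, we obtain $\Delta\le\varepsilon\kappa_m$ everywhere.
Set
\[
S(x)=\nabla g(x)+2\varepsilon\kappa_m(x)\,x .
\]
The Jacobian of $\kappa_m(x)x$ is $\kappa_m(x)I$ plus a nonnegative
multiple of $xx^T$. Since $\kappa_m\ge1$, this gives \eqref{eq:jac}.
For \eqref{eq:val}, take $\theta=2\varepsilon\kappa_m$ and
$w=(\nabla g-\nabla h)/\theta$.
\end{proof}

\begin{theorem}\label{thm:C}
Problem $\mathbf{C(K)}$ is convex and finite-dimensional, and
$m_K\to0$. Whenever $m_K<\infty$, its solutions form a nonempty
compact set $M_K$. Any two solutions differ by a constant vector, and
they coincide if $V$ is strictly convex on $\sZ$.
\end{theorem}

\begin{proof}
\emph{Construction.} Fix a compact convex $A\subset\sZ$ with $Q(A)>0$.
Lemma~\ref{lem:transport} gives $T=\nabla h$, with values in $A$, that
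pushes $P$ to $Q(\cdot\,|A)$. By Lemma~\ref{lem:kl},
$F(T)=-\log Q(A)$.

Let $h_\delta=h*\eta_\delta$, where $\eta\ge0$ is a smooth mollifier
with compact support. Then $\nabla h_\delta$ has values in $A$, and
$\nabla^2h_\delta$ is bounded and positive semidefinite. By
Alexandrov's theorem, for almost every $x$ we have
$\nabla h_\delta(x)\to T(x)$ and
\[
\nabla^2h_\delta(x)=\frac1\delta\int
T(x-\delta\zeta)\nabla\eta(\zeta)^T\,d\zeta\ \to\ J_T(x)
\qquad(\delta\to0).
\]
Put $r=\max(1,\deg v)$ and $c=c_0/(2r)$. If $\sX$ is bounded, let
$a=0$. Otherwise let $a$ be the center of a unit ball inside the cone
$\sZ$. Let $S_{\delta,\varepsilon}$ be the map that
Lemma~\ref{lem:poly} provides for $h_\delta$.

\emph{Feasibility.} Let $B_\rho$ be the closed ball of radius $\rho$
about $0$, with $\rho>0$ chosen so that $A+B_{2\rho}\subset\sZ$. For
small $\varepsilon$, all $\delta$ and all $x\in\sX$,
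\begin{equation}\label{eq:inside}
S_{\delta,\varepsilon}(x)+B_\rho\subset\sZ .
\end{equation}
Indeed, if $\sX$ is bounded, the last term of \eqref{eq:val} is
uniformly $O(\varepsilon)$. In the cone case this term lies in $\sZ$,
and $\sZ+\sZ\subset\sZ$. Together with \eqref{eq:jac}, this puts
$S_{\delta,\varepsilon}$ in $\DK$ for all large $K$.

\emph{The term $V$.} We claim that $|V(z)|\le C(1+|z|)^r$ whenever
$z+B_\rho\subset\sZ$. The top-degree part of the polynomial
$\zeta\mapsto u(z+\zeta)u(z-\zeta)$ is nonzero and independent of $z$.
By equivalence of norms, the maximum modulus of this polynomial on
$B_\rho$ is at least some $\gamma>0$ independent of $z$. At a
maximizing $\zeta$,
\[
2V(z)\le V(z+\zeta)+V(z-\zeta)\le v(z+\zeta)+v(z-\zeta)-\log\gamma .
\]
With \eqref{eq:tail}, this proves the claim. Now \eqref{eq:val} and
\eqref{eq:inside} give
$|V(S_{\delta,\varepsilon}(x))|\le C'e^{c_0|x|}$, uniformly in
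$\delta$ and small $\varepsilon$. By dominated convergence,
$\E V(S_{\delta,\varepsilon}(X))\to\E V(T(X))$ as
$(\delta,\varepsilon)\to0$.

\emph{The Jacobian term.} By \eqref{eq:jac} and Fatou's lemma, with
the lower bound $d\log\varepsilon$,
\[
\liminf_{\delta\to0}\E\log\det J_{S_{\delta,\varepsilon}}(X)
\ge\E\log\det(J_T(X)+\varepsilon I)\ge\E\log\det J_T(X).
\]
The sequence $m_K$ is nonincreasing, so
\[
0\le\lim_{K\to\infty}m_K
\le\limsup_{\varepsilon\to0}\limsup_{\delta\to0}
F(S_{\delta,\varepsilon})\le F(T)=-\log Q(A).
\]
Letting $A$ exhaust $\sZ$ proves $m_K\to0$.

\emph{Solutions.} For $S$ in a bounded subset of $\PK$, the functions
$\ell(S,\cdot)$ are bounded below by one polynomial. So $F$ is lower
semicontinuous on $\PK$, by Fatou's lemma. By \eqref{eq:tail} and
Jensen's inequality,
\begin{equation}\label{eq:coercive}
F(S)\ge\E\log p(X)-b_0+b_1\E|S(X)|-d\log\E\|J_S(X)\| .
\end{equation}
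Since $\E|S(X)|$ is a norm on the finite-dimensional space $\PK$, the
right side tends to infinity with $\|S\|$. Thus $M_K$ is nonempty and
compact. Strict concavity of $\log\det$ forces two solutions to have
equal Jacobians $P$-almost everywhere. Being polynomials, they differ
by a constant. If $V$ is strictly convex on $\sZ$, then by
\eqref{eq:open} their values agree too.
\end{proof}

\subsection{The Stochastic Convex Problem}

Let $X_1,X_2,\dots$ be independent draws from $P$, and put
$\ell_n(S)=\frac1n\sum_{i\le n}\ell(S,X_i)$. The sampled problem is
\[
\boxed{\ \mathbf{D(K,n)}\qquad\min_{S\in\DK}\ell_n(S).\ }
\]
In computations, Kim et al.\ impose the constraints only at the sample
points. That is, they minimize $\ell_n$ over $\PK$, and then take the
nearest point of $\DK$. We call the result a \emph{projected
solution}, and we treat both estimators together.

To pass from convergence of coefficients to convergence of $F$, we
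must control the places where a Jacobian is nearly singular.

\begin{lemma}\label{lem:usc}
If $S_k\to S$ in $\DK$ and $F(S)<\infty$, then
$\limsup_kF(S_k)\le F(S)$.
\end{lemma}

\begin{proof}
By \eqref{eq:open}, $\ell(S_k,X)\to\ell(S,X)$ almost surely. It
suffices to bound $\ell(S_k,X)$ above by a uniformly integrable
sequence. The polynomials $f_k=u(S_k)\det J_{S_k}$ have degree at most
some $N\ge1$. Their limit $u(S)\det J_S$ is nonzero at some point
$x_0$, because $S$ is an open map where $J_S\succ0$. For large $k$ put
$L_k=\log^+|f_k(x_0)/f_k|$. Assumption~\ref{as:2}(c) and
\eqref{eq:open} give
\[
\ell(S_k,x)\le v(S_k(x))-\log|f_k(x_0)|+L_k(x).
\]
The first two terms are bounded by a fixed polynomial, so only $L_k$
matters.

On a ray $x=x_0+t\omega$ with $|\omega|=1$, factor
$f_k(x)=f_k(x_0)\prod_j(1-t/s_j)$ over at most $N$ complex roots.
Since $|1-t/s|^{-1}\le1+t/|t-\operatorname{Re}s|$,
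\[
e^{L_k(x)/(2N)}\le1+\sum_j
\Bigl(\frac{t}{|t-\operatorname{Re}s_j|}\Bigr)^{1/2}.
\]
The integral of the right side against $t^{d-1}e^{-t}\,dt$ is bounded
independently of the roots. Hence
$\sup_k\int e^{L_k/(2N)-|x-x_0|}\,dx<\infty$. It follows that the
integral of $L_k^2p$ over the set $\{p\le e^{L_k/(4N)-|x-x_0|}\}$ is
bounded in $k$. Off this set, $L_k\le4N(|\log p|+|x-x_0|)$, which is a
fixed $P$-integrable function. So $L_k(X)$ is uniformly integrable.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:D}
Under Assumptions \ref{as:1} and \ref{as:2}, the following holds
almost surely for every $K$ with $m_K<\infty$. For all large $n$,
problem $\mathbf{D(K,n)}$ has a solution $S_{K,n}$. It is unique up to
a constant vector, and unique if $V$ is strictly convex on $\sZ$. For
any choice of solutions, $F(S_{K,n})\to m_K$ as $n\to\infty$.
Consequently
\[
\lim_{K\to\infty}\lim_{n\to\infty}D(P\|\tilde P_{S_{K,n}})=0
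\quad\text{almost surely.}
\]
If $p>0$ on $\sX$, projected solutions also exist for large $n$ and
obey the same limits.
\end{theorem}

\begin{proof}
We use Wald's covering argument \cite{wald}. Let $\mathcal C=\DK$, or
$\mathcal C=\PK$ for projected solutions. When $p>0$ on $\sX$,
continuity of $S$ and $J_S$ gives $F=\infty$ on $\PK\setminus\DK$. So
in both cases $M_K$ is the set of minimizers of $F$ on $\mathcal C$.

Fix $S_K\in M_K$ and a rational $\rho>0$. The set
$\Gamma=\{S\in\mathcal C:\operatorname{dist}(S,M_K)=\rho\}$ is
compact. As a closed ball $B$ shrinks to its center $S\in\Gamma$, the
function $\inf_{S'\in B}\ell(S',\cdot)$ increases to $\ell(S,\cdot)$.
It is bounded below by a polynomial, so monotone convergence gives a
ball with
\[
\E\inf_{S'\in B}\ell(S',X)>\E\,\ell(S_K,X).
\]
Cover $\Gamma$ by finitely many such balls. By the strong law of large
numbers, almost surely $\ell_n>\ell_n(S_K)$ on $\Gamma$ for all large
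$n$.

The closed convex set $\{S\in\mathcal C:\ell_n(S)\le\ell_n(S_K)\}$
then contains $S_K$ and misses $\Gamma$. It therefore lies within
$\rho$ of $M_K$ and is compact. So minimizers of $\ell_n$ exist and
lie within $\rho$ of $M_K$. Projection onto $\DK\supset M_K$ moves
them by at most $\rho$. As $\rho$ was arbitrary,
$\operatorname{dist}(S_{K,n},M_K)\to0$ for either estimator.
Compactness of $M_K$ and Lemma~\ref{lem:usc} give $F(S_{K,n})\to m_K$,
and $m_K\to0$ by Theorem~\ref{thm:C}.

Finally, two solutions of $\mathbf{D(K,n)}$ have equal Jacobians at
$X_1,\dots,X_n$, by strict concavity of $\log\det$. Each entry of the
difference of the Jacobians lies in a fixed space of polynomials of
dimension at most $K$. Almost surely, each new sample lowers the
dimension of the subspace vanishing at all samples so far, until that
dimension is zero. So for $n\ge K$ the solutions differ by a constant.
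If $V$ is strictly convex on $\sZ$, then by \eqref{eq:open} they agree
at $X_1$, and the constant is zero.
\end{proof}

\begin{remark}
The constraint in \cite{kim} is $J_S\succ0$. We closed it so that
minimizers and nearest points exist, and this loses nothing. For large
$K$, the proof of Theorem~\ref{thm:C} supplies a strictly feasible
$S_0$ with $F(S_0)<\infty$. Then $(1-t)S+tS_0$ is strictly feasible
for all $S\in\DK$ and $0<t\le1$. By convexity, any minimizer or
nearest point for the strict constraints is also one for ours.
\end{remark}

\section{Optimal Transport and Bayesian Inference}\label{sec:bayes}

Now let $P$ be the prior and $Q$ the posterior.

\begin{corollary}
Let $\sX$ be bounded or a cone. Suppose that $p(x)$ and $p(y|x)$ are
positive and log-concave on $\sX$, that $\beta_y<\infty$, and that
$p(x)p(y|x)\ge|u(x)|e^{-v(x)}$ on $\sX$ for some polynomials
$u\not\equiv0$ and $v$. Put $S=S_{K,n}$. Almost surely, as
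$n\to\infty$ and then $K\to\infty$, the law $S\#P$ tends to the
posterior in relative entropy, and
\[
\int p(x)\log\frac{p(y|S(x))\,p(S(x))\det J_S(x)}{p(x)}\,dx\ \to\
\log\beta_y .
\]
\end{corollary}

\begin{proof}
Here $\sZ=\sX$. The bound \eqref{eq:tail}, applied to the prior, gives
Assumptions \ref{as:1} and \ref{as:2}(b). The displayed integral
equals $\log\beta_y-F(S)$. Apply Theorem~\ref{thm:D} and
Lemma~\ref{lem:kl}.
\end{proof}

This covers every inference model in \cite{kim}: the Gamma--Poisson
pair, Gaussian likelihoods with Laplace or exponential priors, and
logistic regression with a Gaussian prior.

\section{Counterexamples}\label{sec:counter}

In each example $q$ is log-concave, Assumption~\ref{as:1} holds, and
both densities are positive on $\sX=\sZ$. Each of the first three
violates just one part of Assumption~\ref{as:2}. In these three, $F$
is bounded away from zero on $\bigcup_K\DK$, so \eqref{eq:main} fails.

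\begin{example}[The domain]
On the strip $\R\times(0,1)$, let $p\propto e^{-x_1^2/2}$ and
$q\propto e^{-(x_1-x_2)^2/2}$. The second component of a feasible
polynomial map is bounded, so it does not depend on $x_1$. By symmetry
of the Jacobian, the first component does not depend on $x_2$. Hence
$S\#P$ is a product measure. Product measures are closed in total
variation, and $Q$ is not one. Pinsker's inequality then bounds $F$
away from zero.
\end{example}

\begin{example}[The tail of $P$]
We adapt Stieltjes' lognormal example. Let $Z\sim Q=\mathcal N(0,1)$
and $X=\sinh Z$, which has moments of all orders. For a feasible
polynomial $S$, the function $G=S\circ\sinh$ is a linear combination
of $e^{kz}$ with $k\in\mathbb Z$. Thus $\E[G(Z)\sin2\pi Z]=0$, whereas
$\E[Z\sin2\pi Z]=2\pi e^{-2\pi^2}$. As in Talagrand's proof
\cite{talagrand}, use $\log t\le t-1$ and $\E G'(Z)=\E[ZG(Z)]$.
Together with the Cauchy--Schwarz inequality, these give
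\[
F(S)=\E\Bigl[\frac{G(Z)^2-Z^2}{2}-\log G'(Z)\Bigr]
\ge\tfrac12\E\bigl[(G(Z)-Z)^2\bigr]\ge2\pi^2e^{-4\pi^2}.
\]
\end{example}

\begin{example}[The tail of $Q$]\label{ex:poisson}
Let $P=\mathcal N(0,1)$, and suppose that a Poisson count with mean
$e^x$ is observed to be zero. Then $q\propto\exp(-x^2/2-e^x)$. A
nondecreasing polynomial $S$ that is not affine has degree at least
three and a positive leading coefficient. So $\E e^{S(X)}=\infty$ and
$F(S)=\infty$. Over affine maps, the minimum of $F$ is attained by
\eqref{eq:coercive}. It is positive because $Q$ is not Gaussian.
\end{example}

\begin{example}[Uniqueness]
On $(0,\infty)^2$, let $p=e^{-x_1-x_2}$ and
$q\propto e^{-(x_1+x_2-3)^2/2}$, and take the basis $1,x_1,x_2$. The
feasible maps are $Hx+b$, where $H\succeq0$ and all entries of $H$ and
$b$ are nonnegative. Let $s_1,s_2$ be the row sums of $H$. Up to a
constant,
\[
F=\tfrac12(s_1^2+s_2^2)+\tfrac12(s_1+s_2+b_1+b_2-3)^2-\log\det H .
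\]
Since $\det H\le s_1s_2$, every map $x\mapsto x+(t,1-t)$ with
$0\le t\le1$ solves $\mathbf{C(3)}$.
\end{example}

\begin{example}[Smoothness]
On $(0,1)$, let $Q$ be uniform, and let $p$ equal $1/2$ on the left
half and $3/2$ on the right half. A diffeomorphism pushing $P$ to $Q$
would be monotone. It would thus be the distribution function of $P$,
or one minus that function. Neither is differentiable at $1/2$.
\end{example}

\section{Discussion}\label{sec:disc}

Consistency of the scheme of Kim et al.\ does not depend on smoothness
of the optimal map. It follows from a bounded transport map, one
explicit polynomial correction, and Fatou's lemma. The proof gives no
rate in $K$. Although no part of Assumption~\ref{as:2} can be deleted,
we do not claim that it is necessary for each individual pair $(P,Q)$.
Example~\ref{ex:poisson} matters in practice. Log-concavity makes the
program convex, but when $-\log q$ grows exponentially, enlarging a
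polynomial basis may bring no improvement.

\end{document}
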